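# Which Revision Speeds Preserve Fast Convergence of Best-Reply Dynamics in Large Two-Action Anonymous Games?

Claude

*Autonomous unpublished manuscript*

## Abstract

Babichenko studied Lipschitz anonymous games with $n$ players and two actions, in which the players best reply to a rounded proportion and all revise at the same speed. He proved that approximate pure equilibria are reached in $O(n\log n)$ steps and are played with limit frequency $1-e^{-\Omega(n)}$. We determine how far the assumption of equal speeds can be relaxed.

Let the speeds of switching to actions $0$ and $1$ be taken from compact sets $W_0,W_1\subset(0,1]$, with arbitrary dependence on the player and on the rounded proportion. The two conclusions hold for all games and all roundings if and only if either all speeds are equal or one of the sets lies strictly above the other. If each set has an element that exceeds some element of the other, then for suitable fine roundings a game with three affine payoff types has exponential worst-case convergence time and an exponentially small equilibrium frequency. An exponential lower bound on the time also holds for every payoff-dependent better-reply rule that treats the actions symmetrically and uses two different positive speeds for strict improvements.

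## 1 Introduction

A convergence theorem for an adaptive dynamic makes assumptions on what the players choose and on when they choose it. Assumptions of the second kind are usually made for convenience. Two questions about them are then natural. Does the theorem survive if some players react faster than others? If it does not always survive, exactly which differences in speed does it tolerate?

We answer these questions for the theorems of Babichenko [3] on anonymous games. Each of $n$ players decides whether to adopt a technology. His payoff is a personal Lipschitz function of the proportion of adopters, which he observes rounded down to a multiple of $\varepsilon$. When revising players are drawn uniformly and best reply, an approximate pure equilibrium is reached in $O(n\log n)$ steps, and the limit frequency of the other profiles is exponentially small. The game need not have a potential. What drives the result is that, at equal speeds, the proportion alone determines the direction in which it tends to move.

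Suppose now that a player who wishes to switch does so with some probability, his *speed*. It may depend on who he is, on what he observes, and hence on how much he gains. The proportion no longer determines its own direction, since it now matters who the unsatisfied players are. We show that the outcome depends on how the possible speeds of adoption are ordered against the possible speeds of abandonment.

* **Separated speeds.** If every adoption speed exceeds every abandonment speed, or the reverse, both theorems hold in every game. Within each range the speeds are arbitrary.
* **Overlapping speeds.** If some adoption speed exceeds some abandonment speed and vice versa, both theorems fail by an exponential margin for suitable games and roundings.
* **Touching speeds.** In the boundary case both theorems hold under a genericity condition on the game. They hold in all games only if all speeds are equal.

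We also determine the order of the tolerance at a given rounding. Speeds may vary freely by a factor $1+\varepsilon/2$, but in general not by a factor $1+C\varepsilon$ for a large absolute constant $C$.

Finally, the lower bound on the time does not need personal speeds. It holds when all players follow a common rule that maps payoffs to speeds, provided that the values of the rule overlap. In particular, it holds if the probability of switching is a strictly increasing function of the gain.

## 2 Related Literature

Babichenko [3] proves the two theorems for equal speeds. In [4] he extends them to aggregative games and shows that the quasi-linear time bound is tight. We take from [3] the model, the division into segments, the function $\phi$, and the use of coupon-collector and ballot arguments. The central step of [3] is that each segment has a direction in which it is exponentially unlikely to be crossed. That step is false for separated speeds (see Section 6), and we replace it.

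Aghaeeyan and Ramazi [1] study populations of conformists and nonconformists who observe the exact proportion. They show that the long-run fluctuations of the proportion vanish as the population grows. Their players are also activated uniformly. Our Theorem 2 uses the same kinds of players, with unequal speeds.

For a continuum of heterogeneous players, Ely and Sandholm [6] show that the best-response dynamic reduces to a closed equation for the aggregate. Jędrzejewski and Mendes [8] give a condition under which a heterogeneous binary-choice model reduces to a homogeneous one and so cannot oscillate. Our positive result covers dynamics that have no such reduction.

The closest work on unequal speeds is that of Zusai [10], who studies binary choice in a continuum population with payoff-dependent speeds, including the tempered best response of [11]. He shows that the aggregate can leave an equilibrium that is stable under best response. He also compares switching rates in the two directions to obtain sufficient conditions for the direction of motion at a given aggregate. His players differ only by an additive constant, so his games have a potential and all these dynamics converge. Gain-dependent revision also appears in Arieli and Young [2], for weakly acyclic population games. We allow arbitrary Lipschitz payoffs, and convergence itself then depends on the speeds.

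That fast positive feedback and slow negative feedback can cause oscillation is a classical idea, and our examples use it. For conformists and nonconformists, Touboul [9] obtains oscillations from delays, and Cao, Sánchez and Zhang [5] obtain them from network structure in a mean-field approximation. To our knowledge, the exact condition on the speeds, the convergence theorem for separated speeds, and the lower bound for arbitrary overlapping rules are new.

## 3 Formal Treatment

There are $n$ players with actions $0$ and $1$. For a profile $a$, let $p(a)$ be the proportion of $1$-players. Player $i$ receives $u^i(a^i,p(a^{-i}))$, where $u^i(0,\cdot)$ and $u^i(1,\cdot)$ are $\lambda$-Lipschitz on $[0,1]$. This pair of functions is his *type*. We write $PNE_r$ for the set of profiles at which no player gains more than $r$ by deviating.

Fix $\varepsilon\in(0,1)$. The *segments* are $\sigma_k=[k\varepsilon,(k+1)\varepsilon)\cap[0,1]$ for $0\le k\le\lfloor1/\varepsilon\rfloor$. Their number is $J\le 2/\varepsilon$. Let $b^i_k$ be the best reply of $i$ to the proportion $k\varepsilon$, with ties resolved in favor of $1$, and put $\phi_k=\frac1n\sum_i b^i_k$.

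Each player has a *speed* $w^i_k$ in each segment. At every step a player $i$ is drawn uniformly from all $n$ players. If $p(a)\in\sigma_k$ and $a^i\ne b^i_k$, he is *unsatisfied* and switches with probability $w^i_k$. Otherwise nothing changes. For $w\equiv1$ this is the dynamic $BR^*(\varepsilon)$ of [3].

Let $T(E)$ be the expected number of steps needed to reach the set $E$, maximized over initial profiles. The two bounds of interest are

$$T(PNE_{5\lambda\varepsilon})\le Cn\log n,\qquad \mu(PNE_{5\lambda\varepsilon})\ge1-e^{-cn}\ \text{ for every invariant distribution }\mu. \tag{1}$$

The accuracy stated in [3] is $2\lambda\varepsilon$. This constant is immaterial here, since our negative results concern accuracies that do not depend on $\varepsilon$.

Let $W_0,W_1\subset(0,1]$ be nonempty compact sets. The speeds are *admissible* if $w^i_k\in W_b$ whenever $b^i_k=b$. Put

$$\omega=\min(W_0\cup W_1),\qquad \Delta=\min\{\max W_1-\min W_0,\ \max W_0-\min W_1\}.$$

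The sets are *separated* if $\Delta<0$, *touching* if $\Delta=0$, and *overlapping* if $\Delta>0$. A game is *$\kappa$-regular* if $|\phi_k-j\varepsilon|\ge\kappa$ for all $k$ and all integers $j$ with $0<j\varepsilon<1$.

**Theorem 1.** Fix $\varepsilon$, $W_0$, $W_1$ and $\kappa\in(0,1]$. There exist $n_0$ and $c>0$ such that (1) holds with $C=30/(\omega\varepsilon)$, for every $\lambda$-Lipschitz game with $n\ge n_0$ players and all admissible speeds, in each of the following cases:

(a) $\Delta<0$;

(b) $\Delta=0$ and the game is $\kappa$-regular;

(c) $\max(W_0\cup W_1)\le(1+\varepsilon/2)\,\omega$.

**Theorem 2.** Let $\Delta>0$, let $\varepsilon\le\Delta/200$, and let $1/\varepsilon$ be an even integer. There exists $c>0$ such that for every large $n$ there are a $1$-Lipschitz game with three affine types and admissible speeds for which

$$T(PNE_{\Delta/500})\ge e^{cn},\qquad \mu(PNE_{\Delta/500})\le e^{-cn}\ \text{ for every invariant }\mu .$$

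If $W_0=W_1$, each player can be given the same speed in all segments.

**Theorem 3.** Let $\Delta=0$, and suppose that $W_0\cup W_1$ is not a single point. There exists $r>0$ such that, for every small $\varepsilon$ and every large $n$, there are a $1$-Lipschitz game with two affine types and admissible speeds for which $\mu(PNE_r)\le1-n^{-4}$ for every invariant $\mu$.

Call $(W_0,W_1)$ *safe* if for every $\varepsilon$ there are $n_0,C,c>0$ such that (1) holds for all Lipschitz games with $n\ge n_0$ and all admissible speeds. The three theorems give a complete classification.

**Corollary 1.** The pair $(W_0,W_1)$ is safe if and only if the sets are separated or both equal the same single point.

They also locate the tolerance at a fixed rounding. For $W_0=W_1=[1-\Delta,1]$, both bounds in (1) hold if $\Delta\le\varepsilon/3$. Both fail if $\Delta\ge2500\varepsilon$ and $1/\varepsilon$ is an even integer.

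We turn to speeds that are determined by payoffs. A *rule* is any function $\rho:\mathbb R^2\to[0,1]$. It prescribes the speeds $w^i_k=\rho(u^i(0,k\varepsilon),u^i(1,k\varepsilon))$. Let $W_1(\rho)$ and $W_0(\rho)$ be the sets of positive values of $\rho(\pi_0,\pi_1)$ on $\{\pi_1\ge\pi_0\}$ and on $\{\pi_1<\pi_0\}$, respectively. We assume that both are nonempty, and define $\Delta(\rho)$ as above, using suprema and infima.

**Theorem 4.** If $\Delta(\rho)>0$, there exist a finite list of Lipschitz types, a nonempty open subset $Q$ of the simplex of type shares, and $r,c,\varepsilon_0,n_0>0$ with the following property. In every game with $n\ge n_0$ players and shares in $Q$, and for every $\varepsilon\le\varepsilon_0$, the rule $\rho$ gives $T(PNE_r)\ge e^{cn}$. The same holds if each player observes $p(a)$ or $p(a^{-i})$ exactly.

If $\rho(\pi_0,\pi_1)=\rho(\pi_1,\pi_0)$ and $\rho$ takes two positive values off the diagonal, then $\Delta(\rho)>0$. So Theorem 4 covers the tempered best responses of [11] and the proportional rule $\min\{1,|\pi_1-\pi_0|\}$.

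**Corollary 2.** Let $\rho$ be positive everywhere. Then $\Delta(\rho)\le0$ if and only if the following holds. For every finite list of Lipschitz types, every $\varepsilon$, and almost every share vector $q$, there are $C,c>0$ such that (1) eventually holds along every sequence of games with $n\to\infty$ and shares tending to $q$.

## 4 Informal Sketch of the Proof

**The positive result.** Let $f$ be the net flow into action $1$. If all speeds equal $\nu$, then $f=\nu(\phi-p)$. Suppose instead that adoption speeds lie above $\nu$ and abandonment speeds lie below it. Then

$$f=\nu(\phi-p)+h,$$

where every unsatisfied player, of either kind, contributes a nonnegative amount to $h$. Inside a segment players only become satisfied, so $h$ only decreases. The proportion can therefore rise and then fall, but it cannot fall and then rise.

The difficulty is at the boundary between two segments, where the proportion can linger while $h$ is replenished. We show that a new rise from the boundary would have to be preceded by a long period in which the proportion is almost constant and almost all switches are made in the lower segment. In such a period $h$ is almost constant in the lower segment, although the switches use it up. This is a contradiction. So the proportion changes direction at most once in exponentially many steps, and both bounds follow.

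**The negative results.** Take slightly fewer conformists than nonconformists, all with threshold near $1/2$. Overlap allows the conformists to be the faster group on both sides of the threshold. They push the proportion away from $1/2$, and the nonconformists slowly bring it back. By then almost everyone has adapted to the current side, so the same motion starts on the other side. For a general rule we cannot control the speeds of a player whose payoffs are passing from one regime to the other. We therefore let the players make this passage in many small groups.

## 5 Formal Proof of the Main Theorems

We use the Azuma–Hoeffding inequality [7] in the following form. If each of $m$ martingale differences lies, given the past, in an interval of length $\ell$, then their sum exceeds $z$ in absolute value with probability at most $2\exp(-2z^2/(m\ell^2))$.

### 5.1 The net flow and typical paths

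In cases (a) and (b) of Theorem 1, assume for now that $\max W_0\le\min W_1$, and let $\nu$ be the midpoint of these two numbers. The opposite order is treated at the end of Section 5.2. In case (c), let $\nu$ be the midpoint of $\omega$ and $\max(W_0\cup W_1)$.

Put $\gamma=|\Delta|/2$ in case (a), $\gamma=\omega^2\kappa/2$ in case (b), and $\gamma=1/2$ in case (c). Define

$$\delta=\omega\varepsilon/4,\qquad \eta=\gamma\delta/5,\qquad \theta'=\eta^2/25,\qquad \theta=\delta\theta',$$

and assume $n\ge1/\theta$. Note that $\theta\le\varepsilon/100$.

For every $k$ and every profile $a$, whether or not $p(a)\in\sigma_k$, define

$$f_k(a)=\frac1n\sum_i w^i_k(b^i_k-a^i),$$

$$h_k(a)=f_k(a)+\nu\,(p(a)-\phi_k)=\frac1n\sum_i(w^i_k-\nu)(b^i_k-a^i). \tag{2}$$

When $p(a)\in\sigma_k$ we call $f_k(a)$ the *net flow* at $a$.

**Lemma 1.** Any switch changes $f_k$ and $h_k$ by at most $1/n$. In cases (a) and (b),

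$$h_k(a)=\frac1n\sum_{i:\,a^i\ne b^i_k}|w^i_k-\nu|,$$

so a switch of player $i$ to $b^i_k$ lowers $h_k$ by exactly $|w^i_k-\nu|/n$.

*Proof.* A switch affects one summand of each sum. In cases (a) and (b), we have $w^i_k\ge\nu$ when $b^i_k-a^i=1$, and $w^i_k\le\nu$ when $b^i_k-a^i=-1$. □

In this subsection and the next, time counts switches and ignores idle steps. Switch $t$ leads from $a(t)$ to $a(t+1)$. We write $p_t$, $f_k(t)$, $h_k(t)$ for the values at $a(t)$, and say that switch $t$ is *made in* $\sigma_k$ if $p_t\in\sigma_k$. At most $n$ consecutive switches are made in one segment, since no player makes two of them.

If switch $t$ is made in $\sigma_k$ by player $i$, put $\xi_t=n(p_{t+1}-p_t)\in\{-1,1\}$ and $D_t=|w^i_k-\nu|$. Let $\bar\xi_t$ and $\bar D_t$ be their expectations given the past. The switching player is drawn from the unsatisfied players in proportion to speed, and their speeds sum to at most $n$. Hence

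$$\bar\xi_t\text{ has the sign of }f_k(t),\qquad|\bar\xi_t|\ge|f_k(t)|, \tag{3}$$

and in cases (a) and (b),

$$\bar D_t\ge\omega\, h_k(t). \tag{4}$$

Let $H=\lfloor e^{\theta^2n/4}\rfloor$, and consider the path of the first $H$ switches, or of all switches if there are fewer. Call it *typical* if, for every $k$ and every interval $I$ of at most $n$ switches,

$$\Big|\sum_{t\in I,\ p_t\in\sigma_k}(\xi_t-\bar\xi_t)\Big|\le\theta n,\qquad \Big|\sum_{t\in I,\ p_t\in\sigma_k}(D_t-\bar D_t)\Big|\le\theta n. \tag{5}$$

The sums are taken separately for each segment, as in a discrete Tanaka formula. Setting the terms after absorption to zero, the Azuma–Hoeffding inequality gives, from every initial profile,

$$\mathbb P(\text{not typical})\le4JHn\,e^{-\theta^2n/2}=e^{-\Omega(n)}. \tag{6}$$

**Lemma 2.** In cases (a) and (b), suppose that switches $s,\dots,t-1$ of a typical path are all made in $\sigma_k$.

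(i) If $p_t<p_s-\theta$, then $f_k(t)\le2\theta$.

(ii) $p_t\le p_s+\max\{f_k(s),0\}/\nu+2\theta$.

*Proof.* By Lemma 1, $f_k+\nu p$ does not increase on $[s,t]$.

(i) By (3) and (5), $f_k$ is not positive throughout $[s,t]$. Let $u$ be the last time in $[s,t]$ with $f_k(u)\le0$. If $u=t$ we are done. Otherwise $f_k(u+1)\le1/n$, and (3) and (5) give $p_t\ge p_{u+1}-\theta$. Thus $f_k(t)\le f_k(u+1)+\nu\theta\le2\theta$.

(ii) If $f_k\le0$ on $[s,t-1]$, then $p_t\le p_s+\theta$. Otherwise let $u$ be the last time in $[s,t-1]$ with $f_k(u)>0$. Then $\nu p_u\le f_k(s)+\nu p_s$ by monotonicity, and $p_t\le p_{u+1}+\theta\le p_u+2\theta$ by (3) and (5). □

### 5.2 The proportion changes direction at most once

A *stay* is a maximal time interval spent in one segment. A stay in $\sigma_k$ is an *up-crossing* if it is entered from $\sigma_{k-1}$ and left into $\sigma_{k+1}$, and a *down-crossing* in the reverse case. The switches made during a crossing move $p$ by at least $\varepsilon-1/n$. Two successive crossings in opposite directions are crossings of the same segment.

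**Proposition 1.** In each case of Theorem 1, the crossings of a typical path change direction at most once. In particular, there are at most $2J$ of them.

*Proof.* In case (c), (2) gives $|f_k-\nu(\phi_k-p)|\le\nu\varepsilon/4$. If $\phi_k\ge(k+\frac12)\varepsilon$, the net flow is therefore positive whenever $p\in[k\varepsilon,(k+\frac14)\varepsilon)$. A down-crossing of $\sigma_k$ would end with a run of switches made in this interval that lowers $p$ by at least $\varepsilon/4-1/n>\theta$, contrary to (3) and (5). Likewise, $\sigma_k$ has no up-crossing if $\phi_k\le(k+\frac12)\varepsilon$. So the direction never changes.

In cases (a) and (b) we show that a down-crossing is never followed by an up-crossing. Suppose that a down-crossing of $\sigma_k$ is followed, as the next crossing, by an up-crossing of $\sigma_k$. Let $l$ be the smallest multiple of $1/n$ in $\sigma_k$. Let $s$ be the time of exit from the down-crossing and $t$ the time of entry into the up-crossing. Then $p_s=l-1/n$ and $p_t=l$, and on $[s,t]$ the path lies in $\sigma_{k-1}\cup\sigma_k$. Applying Lemma 2 to the two crossings gives

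$$f_k(s)\le2\theta,\qquad f_k(t)\ge\nu(\varepsilon-3\theta)\ge3\delta .$$

Since $f_k$ changes by at most $1/n$ per switch, the interval $I=[t-\lfloor\delta n\rfloor,t]$ lies in $[s,t]$, and $f_k\ge2\delta$ on $I$. By the switches of $I$ we mean the $\lfloor\delta n\rfloor$ switches that lead from its first profile to its last.

*Step 1: at most $\theta'n$ switches of $I$ are made in $\sigma_k$.* Let their number be $K$. They form runs, each of which ends with an exit into $\sigma_{k-1}$. So the sum of their $\xi$'s is at most $0$. By (3) and (5), $2\delta K\le\theta n$, and hence $K\le\theta'n$.

*Step 2: $|p-l|\le\theta'$ on $I$.* The upper bound follows from Step 1 and $p_t=l$. For the lower bound, note that every stay in $\sigma_{k-1}$ during $[s,t]$ starts at $l-1/n$ and ends with a move to $l$. If $p_u<l-2\theta$ at a time $u$ of such a stay, Lemma 2(i) gives $f_{k-1}(u)\le2\theta$. Lemma 2(ii), applied from $u$ to the exit from the stay, then gives

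$$l-p_u\le2\theta/\nu+2\theta\le4\theta/\nu\le\theta/\delta=\theta'.$$

*Step 3: $|f_{k-1}|\le\eta$ on $I$.* Otherwise $I$ has a subinterval of $\lfloor\eta n/2\rfloor$ switches on which $f_{k-1}$ has constant sign and absolute value at least $\eta/2$. At least $(\eta/2-2\theta')n$ of these switches are made in $\sigma_{k-1}$. By (3) and (5), their total effect on $p$ has absolute value at least

$$\tfrac\eta2\left(\tfrac\eta2-2\theta'\right)-\theta\ \ge\ \eta^2/4-2\theta'.$$

By Steps 1 and 2 it is at most $3\theta'$. This contradicts $5\theta'=\eta^2/5$.

*Step 4: $\bar D_u\ge\gamma$ for every switch $u$ of $I$ made in $\sigma_{k-1}$.* In case (a), $D_u\ge\gamma$ always. In case (b), Step 2 gives $|p_u-k\varepsilon|\le2\theta'$, so regularity gives $|p_u-\phi_{k-1}|\ge\kappa-2\theta'$. Since $h_{k-1}\ge0$, (2), (4) and Step 3 yield

$$\bar D_u\ge\omega\big(\nu(\kappa-2\theta')-\eta\big)\ge\omega(\omega\kappa-2\eta)\ge\gamma .$$

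By Lemma 1, (5), and Steps 1 and 4, the value of $h_{k-1}$ falls over $I$ by at least

$$\gamma(\delta-2\theta')-\theta-\theta'\ \ge\ 5\eta-4\theta'\ >\ 4\eta .$$

By (2) and Steps 2 and 3, it changes by at most $2\eta+2\theta'\le3\eta$. This is a contradiction.

If instead $\max W_1\le\min W_0$, exchange the names of the actions. The same argument shows that an up-crossing of $\sigma_k$ is never followed by a down-crossing. Regularity is now used at the endpoint $(k+1)\varepsilon$, and is unavailable only if $\sigma_{k+1}=\{1\}$. In that event no two consecutive switches are made in $\sigma_{k+1}$, so Step 1 already gives a contradiction.

Finally, successive crossings in one direction cross distinct segments. So there are at most $2J$ crossings. □

### 5.3 Proof of Theorem 1

From now on time counts steps. We realize the dynamic by letting the drawn player sample a uniform number in $[0,1]$ and play his best reply if the number is at most his speed. Call the revision *sure* if the number is at most $\omega$.

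**Lemma 3.** Suppose that during a block of steps no crossing is completed and every player has a sure revision. Then the block ends in $PNE_{5\lambda\varepsilon}$.

*Proof.* A path that visits three segments completes a crossing, so the block lies in two adjacent segments. At its end, every player's action is a best reply to the left endpoint of one of them. That endpoint is within $2\varepsilon+1/n$ of $p(a^{-i})$. The difference between a player's two payoffs is $2\lambda$-Lipschitz, so he gains at most $2\lambda(2\varepsilon+1/n)\le5\lambda\varepsilon$ by deviating. □

In a block of $m$ steps, the probability that some player has no sure revision is at most $ne^{-\omega m/n}$.

For the time bound, take $2J+1$ consecutive blocks of $m=\lceil2n\log n/\omega\rceil$ steps. For large $n$ they contain fewer than $H$ switches. On a typical path, Proposition 1 provides a block in which no crossing is completed. By (6) and Lemma 3, $PNE_{5\lambda\varepsilon}$ is reached with probability at least $1-e^{-\Omega(n)}-(2J+1)/n\ge1/2$. This holds from every initial profile, so

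$$T(PNE_{5\lambda\varepsilon})\le2(2J+1)m\le\frac{30}{\omega\varepsilon}\,n\log n .$$

For the frequency bound, start from an invariant distribution $\mu$, run $H$ steps, and put $m=n^2$. On a typical path, at most $2Jm$ of the times $t\in[m,H]$ have a crossing completed in the preceding $m$ steps. Averaging over these $H-m+1$ times gives

$$1-\mu(PNE_{5\lambda\varepsilon})\le\mathbb P(\text{not typical})+\frac{2Jm}{H-m}+ne^{-\omega n}=e^{-\Omega(n)}.$$

All constants depend only on $\varepsilon,W_0,W_1,\kappa$. □

### 5.4 Oscillating populations

This subsection contains the construction common to Theorems 2 and 4. The letters $\delta,\theta,\eta,H$ now receive new values.

Fix speeds $\alpha_+>\beta_+>0$ and $\alpha_->\beta_->0$. Put $\Delta=\min\{\alpha_+-\beta_+,\alpha_--\beta_-\}$ and $\omega=\min\{\beta_+,\beta_-\}$. Choose an integer $\tau_0\ge2$ with

$$e^{-\Delta\tau_0}\le\omega/8,\qquad e^{-\omega\tau_0}\le\Delta/4 .$$

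Put $\delta=\Delta e^{-\tau_0}/20$, choose an integer $\tau_1$ with $e^{-\omega\tau_1}\le\delta/2$, and let

$$L=\tau_1+1,\qquad v=\tfrac13\min\{\omega e^{-\tau_1}/16,\ \Delta/4\}.$$

The players are divided into classes $C_1,\dots,C_M$ of conformists, classes $N_1,\dots,N_M$ of nonconformists, and possibly one extra class $Z$. At a given profile, the pair $(C_j,N_j)$ may be in one of two *modes*:

| | members of $C_j$ | members of $N_j$ |
|---|---|---|
| right mode | best reply $1$, speed $\alpha_+$ | best reply $0$, speed $\beta_+$ |
| left mode | best reply $0$, speed $\alpha_-$ | best reply $1$, speed $\beta_-$ |

A pair in neither mode may have arbitrary best replies and arbitrary speeds in $[0,1]$.

**Definition 1.** The population is a *$\zeta$-oscillator* if the following hold.

1. The shares of $C_j$ and $N_j$ are within $\zeta/M$ of $(\frac12-\delta)/M$ and $(\frac12+\delta)/M$, respectively.
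2. All pairs are in the right mode when $p\ge\frac12+\zeta$, and in the left mode when $p\le\frac12-\zeta$.
3. At every profile, at most $vM/5$ pairs are in neither mode.
4. The class $Z$, if present, has share at least $\zeta/2$, and behaves like the conformists when $|p-\frac12|\ge\Delta/100$.

By the first condition, the share of $Z$ is at most $2\zeta$.

Let $\theta>0$ and $n\ge1/\theta$. Call a path of $H$ steps *steady* if, for every class and every interval of at most $3Ln$ steps, the change in the fraction of the class playing $1$ is within $\theta$ of the sum of its one-step conditional expectations. The same then holds for $p$, which is a convex combination of these fractions. Every class has $\Omega(n)$ members. So for large $n$,

$$\mathbb P(\text{not steady})\le He^{-c_1n}, \tag{7}$$

where $c_1>0$ depends only on $\theta,\zeta,M$ and the four speeds.

Let $y$ be the fraction of some class that plays a given action. On a steady path, for $\tau\le3L$,

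$$y(s+\tau n)\ge y(s)e^{-\tau}-2\theta. \tag{8}$$

If throughout the interval the class has the other action as its best reply, with speed $w$, then

$$|y(s+\tau n)-y(s)e^{-w\tau}|\le2\theta. \tag{9}$$

Indeed, in the latter case $y(t+1)=(1-w/n)y(t)+e_t$, where the sums of the errors $e_t$ over subintervals are at most $\theta$ in absolute value. Summation by parts bounds the accumulated error by $\theta$, and $|(1-w/n)^{\tau n}-e^{-w\tau}|\le1/n$. For (8), argue in the same way from $y(t+1)\ge(1-1/n)y(t)+e_t$.

For a class $S\ne Z$, let $y_S$ be the fraction of $S$ that does not play its right-mode best reply. Define

$$\Lambda_+=\{a:\ 2\zeta\le p(a)-\tfrac12\le3\zeta,\ \ y_S\ge\tfrac14\text{ for all }S\neq Z\},$$

$$\Lambda_-=\{a:\ 2\zeta\le\tfrac12-p(a)\le3\zeta,\ \ y_S\le\tfrac34\text{ for all }S\neq Z\}.$$

**Lemma 4.** There is $\zeta_0\in(0,\Delta/100]$, depending only on the four speeds, such that the following holds for $\zeta\le\zeta_0$ and $\theta\le\zeta/10$. A steady path of a $\zeta$-oscillator that is in $\Lambda_+$ at a time at most $H-Ln$ reaches $\Lambda_-$ within $Ln$ steps. On the way it makes $n$ consecutive steps with $p\ge\frac12+\Delta/100$. The mirror statement holds from $\Lambda_-$.

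*Proof.* Exchanging the actions exchanges the two statements, so we prove the first. In this proof the constants in $O(\cdot)$ are absolute. Measure time $\tau$ in units of $n$ steps from the visit to $\Lambda_+$, and write $\alpha=\alpha_+$, $\beta=\beta_+$.

*The excursion.* At $\tau=0$, let $X$ be the share, among all players, of conformists playing $0$, and let $Y$ be the share of nonconformists playing $1$. Then $X\ge1/10$. Since $p=\frac12-\delta-X+Y+O(\zeta)$, we have $Y=X+\delta+O(\zeta)$.

Let $\tau^*$ be the first time at which $p<\frac12+\zeta$. For $\tau\le\min\{\tau^*,\tau_1\}$, (9) gives

$$|p(\tau)-p(0)-\psi(\tau)|\le2\theta+O(\zeta\tau),\qquad \psi(\tau)=X(e^{-\beta\tau}-e^{-\alpha\tau})-\delta(1-e^{-\beta\tau}).$$

Here we used that the fraction of $Z$ playing $1$ changes by at most $\tau+\theta$.

Since $e^{-\beta\tau}-e^{-\alpha\tau}\ge\Delta\tau e^{-\tau}$, for $\tau\le\tau_0$ we have

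$$\psi(\tau)\ge\tau\left(\Delta e^{-\tau}/10-\delta\right)\ge\Delta\tau e^{-\tau}/20\ge\delta\tau .$$

For small $\zeta$ this gives $p(\tau)\ge p(0)-2\theta>\frac12+\zeta$, so $\tau^*>\tau_0$. On $[1,2]$ we have $\psi\ge\Delta/75$, and so $p\ge\frac12+\Delta/100$. Also $\psi(\tau_1)\le e^{-\beta\tau_1}-\delta\le-\delta/2$, so $\tau^*\le\tau_1$.

*The passage through $1/2$.* During the $\lceil\sqrt\zeta\,n\rceil$ steps after $\tau^*$, every $y_S$ changes by $O(\sqrt\zeta)$. So by (9), up to errors $O(\sqrt\zeta)$, throughout these steps

$$y_{C_j}\le e^{-\alpha\tau^*},\qquad\tfrac14e^{-\beta\tau^*}\le y_{N_j}\le e^{-\beta\tau^*}.$$

Consider $M$ times the contribution of pair $j$ to the net flow, again up to $O(\sqrt\zeta)$. In the right mode it is

$$(\tfrac12-\delta)\alpha y_{C_j}-(\tfrac12+\delta)\beta y_{N_j}\le\tfrac12e^{-\beta\tau^*}\left(e^{-\Delta\tau_0}-\beta/4\right)\le-\omega e^{-\tau_1}/16\le-3v .$$

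In the left mode it is

$$-(\tfrac12-\delta)\alpha_-(1-y_{C_j})+(\tfrac12+\delta)\beta_-(1-y_{N_j})\le-\tfrac\Delta2+2\delta+\tfrac12e^{-\omega\tau_0}\le-\tfrac\Delta4\le-3v .$$

The pairs in neither mode contribute at most their total share, which is at most $2v/5$. The class $Z$ contributes $O(\zeta)$. So for small $\zeta$ the net flow is at most

$$-3v(1-v/5)+2v/5+O(\sqrt\zeta)\le-v.$$

The expected change of $p$ in one step is the net flow divided by $n$. Hence $p$ falls during these steps by at least $v\sqrt\zeta-\theta>3\zeta$. When it is first at most $\frac12-2\zeta$, every $y_S$ is at most $e^{-\omega\tau_0}+O(\sqrt\zeta)\le\frac34$, and the profile is in $\Lambda_-$. □

Call a profile *split* if every class contains players of both actions.

**Proposition 2.** Fix $\zeta\le\zeta_0$ and $M$. There is $c>0$ such that the following holds for every $\zeta$-oscillator with sufficiently many players. From any profile in $\Lambda_+\cup\Lambda_-$, with probability at least $1-e^{-cn}$, all profiles between steps $3Ln$ and $e^{cn}$ are split. For a suitable initial profile, the same holds between steps $0$ and $e^{cn}$.

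*Proof.* Choose $\theta\le\zeta/10$ with $(\omega/4-2\theta)e^{-3L}>2\theta$. Put $c=c_1/3$ and $H=\lceil e^{cn}\rceil$. By (7) it suffices to consider a steady path.

By Lemma 4, the $3Ln$ steps preceding any time $t\in[3Ln,H]$ contain a complete passage from $\Lambda_+$ to $\Lambda_-$ and one in the opposite direction. So for every class and every action, they contain $n$ consecutive steps in which that action is the best reply of the class, at a constant speed of at least $\omega$. By (9), the fraction of the class playing the action is then at least $1-e^{-\omega}-2\theta\ge\omega/2-2\theta$. By (8) it is still positive at time $t$.

For the last claim, let the fraction playing $1$ in every class initially be $\frac12+\frac52\zeta$, up to rounding. This profile is in $\Lambda_+$, and (8) covers the first $3Ln$ steps. □

### 5.5 Proof of Theorems 2 and 3

**Lemma 5.** Let $\eta\in(0,1)$. Suppose that the net flow is at least $\eta$ at every profile that can be reached from $a$ by at most $\eta n$ switches without $p$ falling below $p(a)$. Then for large $n$, with probability at least $\eta/2$, the first $\lfloor\eta n\rfloor$ switches from $a$ keep $p\ge p(a)$ and raise $p$ by at least $\eta^2/2$.

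*Proof.* By (3), during these switches and until it falls below its initial value, the number of $1$-players dominates a random walk that moves up with probability $(1+\eta)/2$. This walk never falls below its starting point with probability $2\eta/(1+\eta)\ge\eta$. It gains at least $\eta^2n/2$ in $\lfloor\eta n\rfloor$ moves with probability tending to $1$. □

*Proof of Theorem 2.* Take $\alpha_+=\max W_1$, $\beta_+=\min W_0$, $\alpha_-=\max W_0$ and $\beta_-=\min W_1$. The two meanings of $\Delta$ then agree. Take $M=1$, and take $\zeta\le\zeta_0$ small in terms of these speeds.

Action $0$ pays $0$ to everyone. With $x^*=\frac12-\frac\varepsilon2$, the classes are as follows, with shares rounded to multiples of $1/n$.

| class | share | $u(1,x)$ | speed toward $1$ | speed toward $0$ |
|---|---|---|---|---|
| $C$ | $(1-\zeta)(\frac12-\delta)$ | $x-x^*$ | $\alpha_+$ | $\alpha_-$ |
| $N$ | $(1-\zeta)(\frac12+\delta)$ | $x^*-x$ | $\beta_-$ | $\beta_+$ |
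| $Z$ | $\zeta$ | $x-\frac12-\frac{\Delta}{200}$ | $\alpha_+$ | $\alpha_-$ |

The speeds are admissible, and each class has a single speed if $W_0=W_1$. Since $\frac12$ is a multiple of $\varepsilon$, the pair is in the right mode on the *right side* $\{p\ge\frac12\}$, and in the left mode on the *left side* $\{p<\frac12\}$. Since $\varepsilon\le\Delta/200$, the last condition of Definition 1 holds. So this is a $\zeta$-oscillator.

The thresholds of $C$ and $Z$ are more than $\Delta/200$ apart. At any profile, therefore, all members of one of these classes prefer the same action by at least $\Delta/400-1/n$. So for large $n$ no split profile is in $PNE_{\Delta/500}$, and Proposition 2 gives the bound on $T$.

For the bound on $\mu$, we first show that $T(\Lambda_+\cup\Lambda_-)=O(n)$. At every profile,

$$p-\tfrac12=(\tfrac12+\delta)y_N-(\tfrac12-\delta)y_C-\delta+O(\zeta). \tag{10}$$

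On the right side there are thus always at least $\delta n/2$ unsatisfied nonconformists, and no nonconformist switches twice during a visit to this side. So the right side is left within $O(n)$ expected steps. The same is true of the left side.

Call an entry into the right side *favorable* if $y_C\ge\frac12$, and an entry into the left side favorable if $y_C\le\frac12$. The fraction $y_C$ cannot increase on the right side and cannot decrease on the left side. Hence at least one of any two successive entries is favorable.

Consider a favorable entry into the right side; the other case is its mirror image. By (10), $y_N\ge\frac12-2\delta-O(\zeta)\ge0.48$, and the contribution of $C\cup N$ to the net flow is at least $\Delta/5-\delta-O(\zeta)\ge\Delta/6$. On the right side this contribution changes by at most $1/n$ per switch, and the contribution of $Z$ is at least $-2\zeta$. So Lemma 5 applies with $\eta=\Delta/16$.

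In $\eta n$ switches, $y_C$ and $y_N$ fall by less than $1/6$, and so remain above $1/4$. Since $\eta^2/2>3\zeta$ for small $\zeta$, the path visits $\Lambda_+$ with probability at least $\eta/2$. The attempt ends after $\lfloor\eta n\rfloor$ switches or on leaving the right side. It takes at most $n$ expected steps, because each of its steps is a switch with probability at least $\eta$. Repeating the attempts gives $T(\Lambda_+\cup\Lambda_-)=O(n)$.

Now start from an invariant distribution $\mu$ and run $\lfloor e^{cn}\rfloor$ steps. By Proposition 2, applied at the first visit to $\Lambda_+\cup\Lambda_-$, the expected fraction of profiles that are not split is at most $O(n)e^{-cn}+e^{-cn}$. This bounds $\mu(PNE_{\Delta/500})$. Decreasing $c$ completes the proof. □

*Proof of Theorem 3.* Suppose that $\max W_0=\min W_1=\nu$. The other case is the mirror image, with a boundary just below $\frac12$.

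Choose $\alpha\in W_1$ and $\beta\in W_0$ with $\alpha>\beta$. Put $\eta=(\alpha-\beta)/10$ and $r=\eta^2/2$, and let $\varepsilon\le\eta$. Take $k$ with $\frac12<k\varepsilon\le\frac12+\varepsilon$, and put $B=\lceil nk\varepsilon\rceil$ and $x^*=k\varepsilon-\varepsilon/2$.

There are $B$ nonconformists with $u(1,x)=x^*-x$ and $n-B$ conformists with $u(1,x)=x-x^*$. Action $0$ pays $0$. The right side now consists of the profiles with at least $B$ players playing $1$. There, conformists have speed $\alpha$ and nonconformists have speed $\beta$. On the left side all speeds are $\nu$. These speeds are admissible.

Let $a^*$ be the profile of left-side best replies. It has exactly $B$ players playing $1$, so it lies on the right side. The profile of right-side best replies has $n-B<B$ such players, so it lies on the left side. Hence each side is left within $n$ switches.

At an entry into the left side, there are $j$ unsatisfied $1$-players and $j+1$ unsatisfied $0$-players, for some $j$. Their speeds are equal, so they switch in a uniformly random order until the side is left. By the ballot theorem, with probability $1/(2j+1)\ge1/n$ this happens only at the last of the $2j+1$ switches. The profile is then $a^*$.

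The net flow at $a^*$ is

$$\alpha(1-B/n)-\beta B/n\ \ge\ 5\eta-2(\eta+1/n)\ \ge\ 2\eta .$$

So Lemma 5 applies. With probability at least $\eta/2$, the proportion rises by at least $r$ within $\eta n$ switches. Some conformist then still plays $0$, and he gains more than $r$ by deviating.

Thus from any profile, the complement $E$ of $PNE_r$ is reached within $4n$ switches with probability at least $\eta/(2n)$. A switch takes at most $n/\omega$ expected steps, so $T(E)=O(n^3)$. By Kac's return-time formula, every invariant $\mu$ satisfies $\mu(E)\ge1/(1+T(E))$. This is at least $n^{-4}$ for large $n$. □

### 5.6 Proof of Theorem 4 and the corollaries

*Proof of Theorem 4.* Since $\Delta(\rho)>0$, there are payoff vectors $\pi^{C+},\pi^{N-}$ at which the best reply is $1$, and payoff vectors $\pi^{C-},\pi^{N+}$ at which $0$ is strictly better, such that

$$\alpha_+:=\rho(\pi^{C+})>\beta_+:=\rho(\pi^{N+})>0,\qquad\alpha_-:=\rho(\pi^{C-})>\beta_-:=\rho(\pi^{N-})>0 .$$

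Let $2r$ be the smaller of the advantages of action $0$ at $\pi^{C-}$ and at $\pi^{N+}$. Apply Section 5.4 to these four speeds, with $\zeta=\zeta_0$, $M=\lceil10/v\rceil$, and no extra class.

Divide $[\frac12-\frac\zeta2,\frac12+\frac\zeta2]$ into equal intervals $I_1,\dots,I_M$. The payoff vector of type $C_j$ is $\pi^{C-}$ to the left of $I_j$, is $\pi^{C+}$ to its right, and is interpolated affinely on $I_j$. Define type $N_j$ in the same way from $\pi^{N-}$ and $\pi^{N+}$. These $2M$ types are Lipschitz and depend on neither $n$ nor $\varepsilon$. Let $Q$ be the set of share vectors that satisfy the first condition of Definition 1 strictly, and put $\varepsilon_0=\zeta/2$.

Pair $j$ is in one of the two modes unless $I_j$ meets the interval spanned by the players' observations. That interval is a single point if the players observe $p(a)$ or its rounding. It has length at most $2/n$ if they observe $p(a^{-i})$. So for large $n$, at most $2\le vM/5$ pairs are in neither mode. All observations are within $\zeta/2$ of $p(a)$, which gives the second condition of Definition 1. The population is therefore a $\zeta$-oscillator.

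At a split profile, all $1$-players face the same value of $p(a^{-i})$. This value lies outside some $I_j$. At this value, either $C_j$ has payoff vector $\pi^{C-}$ or $N_j$ has payoff vector $\pi^{N+}$. The class in question contains a $1$-player, who gains at least $2r$ by deviating. So no split profile is in $PNE_r$. Proposition 2 gives the theorem, after decreasing $c$. □

*Proof of Corollary 1.* Sufficiency is Theorem 1(a) and (c). For necessity, use Theorem 2 with $5\varepsilon\le\Delta/500$ if $\Delta>0$, and Theorem 3 with $5\varepsilon\le r$ if $\Delta=0$. □

*Proof of Corollary 2.* If $\Delta(\rho)>0$, apply Theorem 4 with $5\lambda\varepsilon\le r$.

Suppose that $\Delta(\rho)\le0$. For fixed types and fixed $\varepsilon$, the speeds are admissible for some finite sets $W_0\subset W_0(\rho)$ and $W_1\subset W_1(\rho)$, and these sets have $\Delta\le0$. Each $\phi_k$ is the total share of a fixed set of types. So if $q$ avoids finitely many proper affine subspaces of the simplex, there is $\kappa>0$ such that all games with shares near $q$ are $\kappa$-regular. Theorem 1(a) or (b) applies. □

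## 6 Remarks

**1. Drawing only unsatisfied players.** The main dynamic of [3] has no idle steps. Its analogue here draws an unsatisfied player with probability proportional to his speed. With speeds in $[\omega,1]$, our chain waits between $1$ and $n/\omega$ expected steps at each nonabsorbing profile. Removing the idle steps therefore shortens hitting times by a factor between $1$ and $n/\omega$. It changes invariant probabilities within a recurrent class by a factor of at most $n/\omega$. So Theorems 1–3 and Corollary 1 hold for that dynamic as well, with $n^{-6}$ in place of $n^{-4}$ in Theorem 3.

**2. One change of direction does occur.** Suppose that $W_1$ lies strictly above $W_0$. Start the game from the proof of Theorem 3 at $a^*$, with any admissible speeds on the left side. By Lemma 5, with probability bounded away from zero, the proportion rises by a distance independent of $\varepsilon$ through segments in which $\phi_k<\frac12$. It must then come back. So for small $\varepsilon$ the same segments are crossed in both directions. Thus Lemmas 4 and 5 of [3] do not extend to separated speeds, and "at most once" in Proposition 1 cannot be replaced by "never."

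**3. What is not determined.** For touching speeds, Theorem 3 refutes the frequency bound. We do not determine the worst-case time in that case for games that are not regular. Our positive results also require rounding and a positive lower bound on the speeds. They do not cover exact observation, or switching costs that stop some unsatisfied players altogether.
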